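# A SHORT CONVERGENCE PROOF FOR SIMULTANEOUS PERTURBATION-BASED QUANTILE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the almost sure convergence theorem of Song, Hu, and Fu (2023) for QO-TSP, a two-timescale algorithm that minimizes a black-box quantile over a compact convex set. We work under their smoothness and step-size conditions, together with the positivity of the density at the quantile that their gradient formula presupposes. The proof rests on one projection inequality. It needs no stability lemma, no fast-timescale differential equation, and no general stochastic approximation theorem. For strongly convex objectives with an interior minimizer and polynomially decaying gains, the same inequality yields their rate theorem without their lower bound on the density along the iterates. In that setting, suitable gains improve their $O(k^{-2/7})$ bound on the mean absolute error to an order arbitrarily close to $k^{-1/3}$.

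## 1 INTRODUCTION

Let $Y(\theta)$ be the random output of a simulation model, with cumulative distribution function (c.d.f.) $F(\cdot;\theta)$, where $\theta$ ranges over a compact convex set $\Theta\subset\Re^d$. For a fixed level $\varphi\in(0,1)$, the quantile optimization problem is to find

$$\theta^*\in\arg\min_{\theta\in\Theta}q(\theta),\qquad q(\theta):=\inf\{y:F(y;\theta)\ge\varphi\}. \tag{1}$$

Song et al. (2023) address (1) with QO-TSP, a stochastic approximation (SA) algorithm that couples a recursive quantile estimate with the simultaneous perturbation method of Spall (1992). Their main theorem says that the iterates converge to a limit set of a projected ordinary differential equation (ODE), and to $\theta^*$ when $q$ is strictly convex. A second theorem bounds the rate of convergence.

The proof they outline follows Hu et al. (2022) and has three stages. The quantile estimates are shown to be bounded. Coupled ODEs on the fast timescale then show that these estimates track the true quantiles. Finally, a projected SA theorem of Kushner and Yin (1997) is applied on the slow timescale. Hu et al. (2025) reduce the convergence of their three-timescale algorithms to the same analysis. For a likelihood ratio counterpart of QO-TSP, Jiang et al. (2023) combine a boundedness lemma and two ODE stability lemmas with the two-timescale theorem of Borkar (1997). In each case, much of the work lies inside a general theorem. The projection is particularly delicate. Borowski and Miasojedow (2025) report a gap in the equicontinuity step of Kushner and Yin's proof, and fill it for hyperrectangles, under a noise condition weaker than the one available here.

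Our proof starts from the usual bound on the squared distance between the iterate and a point $v\in\Theta$. The noise in this bound is affine in $v$. Hence, outside a single null set, the summed bound holds for all $v$ at once, and $v$ may be chosen after the sample path is known. Taking $v$ to be an earlier iterate gives equicontinuity in one line, and quantile tracking follows by a last-exit argument. Leaving $v$ free identifies the projected ODE, and taking $v=\theta^*$ settles the convex case. The projection's correction terms never have to be estimated. Beyond calculus and compactness, we use two facts: an $L^2$-bounded martingale converges almost surely, and a Lipschitz path is differentiable almost everywhere and is the integral of its derivative.

The individual devices are classical, and the contribution is the way they are combined. The distance bound is the quasi-Fejér inequality of Ermoliev (1969). Describing a flow by such inequalities goes back to Bénilan (1972) and Brézis (1973); see Bianchi and Hachem (2016) for monotone operator methods in SA. Limits of time-shifted paths come from Kushner and Clark (1978). Excursion arguments appear in Blum (1954) and in the boundedness proof of Jiang et al. (2023). Our rate analysis uses an induction in the style of Chung (1954) and an exponentially growing Lyapunov function, as Costa and Gadat (2020) do for a fixed quantile. It also exploits the vanishing at $\theta^*$ of the first-order effect of $\theta$ on the quantile recursion, which Jiang et al. (2023) observe in their central limit theorem.

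Section 2 recalls the algorithm, and Section 3 proves both theorems. Section 4 gives two examples concerning the density assumptions, and Section 5 concludes.

## 2 THE QO-TSP ALGORITHM

Write $f(\cdot;\theta)$ for the density of $Y(\theta)$. The algorithm is based on the formula

$$\nabla q(\theta)=-\frac{g(\theta)}{f(q(\theta);\theta)},\qquad g(\theta):=\nabla_\theta F(y;\theta)\big|_{y=q(\theta)}, \tag{2}$$

which makes $g$ a descent direction for $q$. Given $q_0\in\Re$, $\theta_0\in\Theta$, and deterministic positive sequences $\{\alpha_k\}$, $\{\gamma_k\}$, $\{c_k\}$, QO-TSP iterates

$$q_{k+1}=q_k+\gamma_k\big(\varphi-I\{Y(\theta_k)\le q_k\}\big), \tag{3}$$

$$\theta_{k+1}=\Pi_\Theta[\theta_k-\alpha_kD_k],\qquad D_k:=\frac{I_k^--I_k^+}{2c_k}\,\Delta_k. \tag{4}$$

Here $\Pi_\Theta$ is the Euclidean projection, $\Delta_k\in\{-1,1\}^d$ is a random direction, and $I_k^\pm:=I\{Y(\theta_k\pm c_k\Delta_k)\le q_k\}$. Multiplying by $\Delta_k$ is the same as the componentwise division in the original formulation.

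Let $\mathscr F_k$ be generated by everything drawn before iteration $k$. Given $\mathscr F_k$ and $\Delta_k$, the three observations of iteration $k$ have c.d.f.s $F(\cdot;\theta_k)$ and $F(\cdot;\theta_k\pm c_k\Delta_k)$. They may depend on one another, so common random numbers are allowed.

## 3 CONVERGENCE PROPERTIES OF QO-TSP

Let $C(\theta):=\{\nu:\nu^T(v-\theta)\le0\ \ \forall v\in\Theta\}$ be the normal cone at $\theta$. No description of $\Theta$ by smooth constraints is needed. The letter $K$ denotes a deterministic constant that may change from one occurrence to the next. Set

$$e_k:=q_k-q(\theta_k),\qquad g_k:=-E[D_k|\mathscr F_k],$$

and define the martingale differences

$$\xi_k:=-D_k-g_k,\qquad \zeta_k:=F(q_k;\theta_k)-I\{Y(\theta_k)\le q_k\}.$$

Note that $\|D_k\|,\|\xi_k\|\le\sqrt d/c_k$ and $|\zeta_k|\le1$.

### 3.1 Strong Local Convergence

Conditions A1–A3 are those of Song et al. (2023). Condition A0 records the unnumbered standing assumptions of their Section 2.

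***A0.*** *(i) The function $q$ is differentiable on $\Theta$, and $q(\theta)$ is the only root of $F(\cdot;\theta)=\varphi$. (ii) Formula (2) holds on $\Theta$; in particular, its denominator is positive.*

***A1.*** *The support $\mathscr S$ of $Y(\theta)$ does not depend on $\theta$. The function $F$ is $C^3$, and its partial derivatives up to order three are bounded on $\mathscr S\times\mathscr N(\Theta)$, where $\mathscr N(\Theta)\supset\Theta$ is open.*

***A2.*** *Each $\Delta_k$ is uniform on $\{-1,1\}^d$ and independent of $\mathscr F_k$.*

***A3.*** *$c_k\to0$, $\ \sum\alpha_k=\sum\gamma_k=\infty$, $\ \sum\alpha_k^2/c_k^2<\infty$, $\ \sum\gamma_k^2<\infty$, and $\alpha_k=o(\gamma_k)$.*

The bounds in A1 extend to all real $y$. Indeed, off $\mathscr S$ the c.d.f. is locally constant in $y$ and equals its value at a nearest point of $\mathscr S$. For large $k$, Taylor's formula and $E[\Delta_k\Delta_k^T]=I_d$ give

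$$g_k=E\Big[\frac{F(q_k;\theta_k+c_k\Delta_k)-F(q_k;\theta_k-c_k\Delta_k)}{2c_k}\Delta_k\,\Big|\,\mathscr F_k\Big]=\nabla_\theta F(q_k;\theta_k)+O(c_k^2).$$

Since $\nabla_\theta F$ is bounded and Lipschitz in $y$,

$$\|g_k\|\le K,\qquad\|g_k-g(\theta_k)\|\le K(|e_k|+c_k^2). \tag{5}$$

Enlarging $K$ covers the finitely many early indices. Next, projecting onto $\Theta$ does not increase the distance to any $v\in\Theta$, so

$$\|\theta_{k+1}-v\|^2\le\|\theta_k-v\|^2+2\alpha_k(g_k+\xi_k)^T(\theta_k-v)+d\,\alpha_k^2/c_k^2. \tag{6}$$

**Theorem 1** Suppose A0–A3 hold. Then w.p.1 $\{\theta_k\}$ converges to a limit set of the projected ODE

$$\dot x(t)=g(x(t))+z(t), \tag{7}$$

where $z(t)\in-C(x(t))$ is the force of least norm that keeps $x(t)$ in $\Theta$. Specifically, let $L$ be the compact set of limit points of $\{\theta_k\}$. The flow of (7) maps $L$ onto itself at every time $t\ge0$, so $L$ is the limit set of the trajectories that start in it. If $q$ is also strictly convex on $\Theta$, then $\theta_k\to\theta^*$ w.p.1.

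As usual, a solution of (7) is an absolutely continuous path in $\Theta$ that satisfies the equation almost everywhere.

*Proof.* **Step 1: Removing the noise.** By A3 and the boundedness of $\Theta$, the partial sums of

$$\sum\gamma_k\zeta_k,\qquad\sum\alpha_k\xi_k,\qquad\sum\alpha_k\xi_k^T\theta_k$$

are $L^2$-bounded martingales, so all three series converge w.p.1. Fix a sample path on which they do. The rest of the proof is deterministic.

Sum (3) and (6), writing $\xi_k^T(\theta_k-v)=\xi_k^T\theta_k-\xi_k^Tv$. The Cauchy criterion gives numbers $\delta_n\to0$ such that, for all $m\ge n$ and all $v\in\Theta$,

$$\Big|q_m-q_n-\sum_{k=n}^{m-1}\gamma_k\big(\varphi-F(q_k;\theta_k)\big)\Big|\le\delta_n, \tag{8}$$

$$\|\theta_m-v\|^2\le\|\theta_n-v\|^2+2\sum_{k=n}^{m-1}\alpha_kg_k^T(\theta_k-v)+\delta_n. \tag{9}$$

The choice $v=\theta_n$ yields

$$\|\theta_m-\theta_n\|^2\le K\sum_{k=n}^{m-1}\alpha_k+\delta_n. \tag{10}$$

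**Step 2: The tracking error $e_k$ tends to zero.** Fix $\varepsilon>0$. By A0(i), continuity, and compactness, there are $\beta\in(0,1)$ and $M<\infty$ such that, for all $\theta,\theta'\in\Theta$,

$$F(q(\theta)+\varepsilon;\theta)\ge\varphi+\beta,\qquad|q(\theta)-q(\theta')|\le\varepsilon+M\|\theta-\theta'\|^2.$$

The second bound follows from uniform continuity for nearby points and from boundedness of $q$ for the others.

Suppose $n<m$ and $e_k>\varepsilon$ whenever $n<k<m$. Then $\varphi-F(q_k;\theta_k)$ is at most $-\beta$ for these $k$, and at most $2-\beta$ for $k=n$. By (8) and (10),

$$e_m-e_n\le\varepsilon+2\gamma_n+(1+M)\delta_n-\sum_{k=n}^{m-1}(\beta\gamma_k-MK\alpha_k).$$

Since $\alpha_k=o(\gamma_k)$, there is an $N$ such that every such pair with $n\ge N$ satisfies

$$e_m\le e_n+2\varepsilon-\frac\beta2\sum_{k=n}^{m-1}\gamma_k. \tag{11}$$

If $e_k>\varepsilon$ for all $k>N$, then (11) gives $e_m\to-\infty$, a contradiction. So $e_{N'}\le\varepsilon$ for some $N'>N$. For any $m>N'$, apply (11) with $n$ the last index before $m$ at which $e_n\le\varepsilon$. This gives $e_m\le3\varepsilon$.

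The same argument applies to $-e_k$, with $\beta$ chosen so that $F(q(\theta)-\varepsilon;\theta)\le\varphi-\beta$. Hence $e_k\to0$, and (5) gives $g_k-g(\theta_k)\to0$.

**Step 3: Passing to the limit.** Put $t_n:=\sum_{k<n}\alpha_k$ and $\bar\theta(t):=\theta_n$ for $t\in[t_n,t_{n+1})$. By (10) and $\alpha_n\to0$,

$$\|\bar\theta(t)-\bar\theta(s)\|^2\le K(t-s)+o(1)\quad\text{as }s\to\infty,\text{ uniformly in }t\ge s.$$

Given $s_j\to\infty$, choose a subsequence along which $\bar\theta(s_j+t)$ converges for every rational $t$. The last estimate shows that $\bar\theta(s_j+\cdot)$ then converges, uniformly on bounded intervals, to a continuous path $x:\Re\to L$. Call $x$ a *limit path*. Every point $\lim_j\theta_{n_j}$ of $L$ equals $x(0)$ for some limit path, as one sees by taking $s_j=t_{n_j}$.

Fix $s\le t$, and apply (9) with $n$ and $m$ indexing the intervals that contain $s_j+s$ and $s_j+t$. By Step 2, replacing $g_k$ by $g(\theta_k)$ changes the sum by $o(1)$. The sum then equals $\int_{t_n}^{t_m}g(\bar\theta(u))^T(\bar\theta(u)-v)\,du$. Letting $j\to\infty$ gives

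$$\|x(t)-v\|^2\le\|x(s)-v\|^2+2\int_s^tg(x(u))^T(x(u)-v)\,du\qquad\forall v\in\Theta. \tag{12}$$

We check that (12) implies (7). With $v=x(s)$, it shows that $R:=\max_{s\le u\le t}\|x(u)-x(s)\|$ satisfies $R^2\le K(t-s)R$. Thus $x$ is Lipschitz. At a time $s$ where $x$ is differentiable, let $z:=\dot x(s)-g(x(s))$. Then

$$z^T(v-x(s))\ge0\quad\forall v\in\Theta,\qquad z^T\dot x(s)=0. \tag{13}$$

The first relation follows by differentiating (12) at $t=s+$, and it says that $z\in-C(x(s))$. The second holds because, by the first, $t\mapsto z^Tx(t)$ has a minimum at $s$.

Any force $z'$ that keeps the path in $\Theta$ puts $g(x(s))+z'$ in the tangent cone, which is the closed cone generated by $\Theta-x(s)$. So (13) gives $z^T(g(x(s))+z')\ge0=z^T(g(x(s))+z)$. Hence $\|z\|^2\le z^Tz'$, and $\|z\|\le\|z'\|$. Every limit path therefore solves (7).

**Step 4: Conclusions.** Compactness gives $\operatorname{dist}(\theta_k,L)\to0$. By A0(ii) and A1, $\nabla q$ is bounded on $\Theta$, so $g$ is Lipschitz. By the definition of $C$, any two solutions of (7) then satisfy $\frac{d}{dt}\|x-\tilde x\|^2\le K\|x-\tilde x\|^2$. Solutions are thus unique forward in time.

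Let $x$ be a limit path through a given point $x(0)\in L$. The solution from $x(0)$ is $x$, so it stays in $L$. The solution from $x(-t)\in L$ reaches $x(0)$ at time $t$. Hence the flow maps $L$ onto itself.

Now let $q$ be strictly convex. By (2), for $\theta\ne\theta^*$,

$$g(\theta)^T(\theta-\theta^*)\le-f(q(\theta);\theta)\,\big(q(\theta)-q(\theta^*)\big)<0.$$

Choose a limit path for which $x(0)$ is a point of $L$ farthest from $\theta^*$. Then (12) with $v=\theta^*$ gives $\int_{-1}^0g(x(u))^T(x(u)-\theta^*)\,du\ge0$. The integrand is continuous and nonpositive, so it vanishes at $u=0$. Therefore $x(0)=\theta^*$ and $L=\{\theta^*\}$. ∎

Steps 1–3 do not use A0(ii). Even without it, $\{\theta_k\}$ converges to a compact union of complete trajectories of (7). Example 1 shows that the assertion for strictly convex $q$ does need A0(ii).

Song et al. (2023) also mention convergence to a stationary point when the equilibria are isolated and interior. This follows by a standard Lyapunov argument (cf. Benaïm 1999), which also allows boundary equilibria.

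**Corollary 1** If A0–A3 hold and the equilibria of (7) are isolated, then w.p.1 $\{\theta_k\}$ converges to a point $\theta$ with $-\nabla q(\theta)\in C(\theta)$.

*Proof.* By (2), these points are exactly the equilibria. They form a compact set, so there are finitely many. Along a limit path, (2) and (13) give $\frac{d}{dt}q(x)=-\|\dot x\|^2/f(q(x);x)$ almost everywhere. Thus $q(x(\cdot))$ is nonincreasing, and it is constant on an interval only if $x$ rests at an equilibrium there.

Suppose $\liminf q(\theta_k)<y<y'<\limsup q(\theta_k)$, where $y$ is not the value of $q$ at any equilibrium. Choose $n_j\to\infty$ and $m_j>n_j$ such that $q(\theta_{n_j})\le y<q(\theta_k)$ for $n_j<k\le m_j$, and $q(\theta_{m_j})\ge y'$. Pass to a subsequence along which $s_j=t_{n_j}$ yields a limit path $x$. Then $q(x(t))\le y$ for $t\ge0$, which forces $t_{m_j}-t_{n_j}\to\infty$. Hence also $q(x(t))\ge y$ for $t>0$, contradicting the choice of $y$.

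So $q$ is constant on $L$, and $L$ consists of equilibria. Since $L$ is finite and $\theta_{k+1}-\theta_k\to0$, it is a single point. ∎

### 3.2 Rate of Convergence

The setting is that of Section 3.2 of Song et al. (2023). The objective $q$ is $C^2$ and strictly convex, and $\theta^*$ is interior to $\Theta$. Iterations are counted from $k=1$, with fixed (or bounded random) initial values, and

$$\alpha_k=a/k^\alpha,\qquad\gamma_k=r/k^\gamma,\qquad c_k=c/k^\tau,$$

where $a,r,c>0$ and $\alpha,\gamma,\tau\in(0,1)$. They impose two more conditions, of which we need only the second.

***B1.*** *For some $\varepsilon>0$, w.p.1 and for all $k$, $f(\cdot;\theta_k)\ge\varepsilon$ between $q_k$ and $q(\theta_k)$.*

***B2.*** *For some $\rho>0$, w.p.1 and for all $k$, the eigenvalues of $\nabla^2q$ exceed $\rho$ on the segment from $\theta_k$ to $\theta^*$.*

We avoid B1 by measuring the tracking error with $\cosh e_k-1$ in place of $e_k^2$. Define

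$$\ell_k:=\|\theta_k-\theta^*\|,\qquad V_k:=\cosh e_k-1,\qquad U_k:=E[\ell_k^2],\qquad W_k:=E[V_k].$$

Each $W_k$ is finite because each $q_k$ is a bounded random variable. Also put $\sigma_k:=\alpha_k/(c_k\gamma_k)$ and $b_k:=k^{-\min\{\gamma,\,4\tau,\,\alpha-2\tau\}}$, so that $b_k$ has the same order as $\gamma_k+c_k^4+\alpha_k/c_k^2$.

**Lemma 1** In this setting, suppose A0–A3 and B2 hold and $\alpha>\gamma+\tau$. Then there are $\mu,K>0$ such that, for all large $k$,

$$U_{k+1}\le(1-\mu\alpha_k)U_k+K\alpha_k(W_k+b_k), \tag{14}$$

$$W_{k+1}\le(1-\mu\gamma_k)W_k+K\gamma_k(\sigma_k^2U_k+b_k). \tag{15}$$

*Proof.* By A0, A1, and compactness, there are $f_0>0$ and $\eta\in(0,1]$ such that $f(y;\theta)\ge f_0$ whenever $\theta\in\Theta$ and $|y-q(\theta)|\le\eta$. Since $\nabla q(\theta^*)=0$, B2 gives $\nabla q(\theta_k)^T(\theta_k-\theta^*)\ge\rho\ell_k^2$. By (2), (5), and Young's inequality,

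$$2g_k^T(\theta_k-\theta^*)\le-2f_0\rho\,\ell_k^2+K(|e_k|+c_k^2)\ell_k\le-f_0\rho\,\ell_k^2+K(e_k^2+c_k^4).$$

Taking expectations in (6) with $v=\theta^*$, and using $e_k^2\le2V_k$, proves (14).

For (15), note that $\sigma_k\to0$, $\|\theta_{k+1}-\theta_k\|\le K\sigma_k\gamma_k$, and $\|\nabla q(\theta_k)\|\le K\ell_k$. Hence

$$|q(\theta_{k+1})-q(\theta_k)|\le K\gamma_k(\sigma_k\ell_k+\gamma_k),\qquad|e_{k+1}-e_k|\le K\gamma_k.$$

Taylor's formula gives $\cosh(e+h)\le\cosh e+h\sinh e+Kh^2\cosh e$ for $|h|\le1$. So, for large $k$,

$$E[V_{k+1}|\mathscr F_k]\le V_k-\gamma_k\big(F(q_k;\theta_k)-\varphi\big)\sinh e_k+K\gamma_k\sigma_k\ell_k|\sinh e_k|+K\gamma_k^2(V_k+1).$$

The difference $F(q_k;\theta_k)-\varphi$ has the sign of $e_k$. Its absolute value is at least $f_0\min\{|e_k|,\eta\}\ge\kappa\tanh(|e_k|/2)$, where $\kappa:=f_0\eta$. The identity $\tanh(e/2)\sinh e=\cosh e-1$ then gives

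$$\big(F(q_k;\theta_k)-\varphi\big)\sinh e_k\ge\kappa V_k.$$

Moreover, $|\sinh e_k|\le V_k+\sqrt{2V_k}$ and $\ell_k$ is bounded, so Young's inequality gives

$$K\sigma_k\ell_k|\sinh e_k|\le(K\sigma_k+\kappa/2)V_k+K\sigma_k^2\ell_k^2.$$

Substitute these two bounds and take expectations. Since $\sigma_k,\gamma_k\to0$, both (14) and (15) hold with $\mu=\min\{f_0\rho,\kappa/4\}$. ∎

The first bound below is Theorem 2 of Song et al. (2023), now without B1. The second removes its first term whenever that term tends to zero.

**Theorem 2** In the setting of this subsection, suppose A0–A3 and B2 hold. Then

$$E\|\theta_k-\theta^*\|=O\Big(\frac{\alpha_k}{c_k\gamma_k}\Big)+O(\gamma_k^{1/2})+O(c_k^2)+O\Big(\frac{\alpha_k^{1/2}}{c_k}\Big). \tag{16}$$

If $\alpha>\gamma+\tau$, then moreover

$$E\|\theta_k-\theta^*\|^2=O\Big(\gamma_k+c_k^4+\frac{\alpha_k}{c_k^2}\Big). \tag{17}$$

*Proof.* If $\alpha\le\gamma+\tau$, then $\sigma_k$ is bounded away from zero, and (16) holds because $\Theta$ is bounded. Otherwise (17) implies (16), so it suffices to prove (17).

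Fix $\mu$ and $K$ from Lemma 1, and let $B:=4K/\mu$. We have $b_{k+1}/b_k=1-O(1/k)$ and $\alpha<1$. So there is an $N$ such that, for $k\ge N$, inequalities (14) and (15) hold and

$$\mu\alpha_k\le\mu\gamma_k\le1,\qquad B\sigma_k\le1,\qquad b_{k+1}\ge(1-\mu\alpha_k/2)b_k.$$

Choose $A\ge\max\{1,B\}$ so that $U_k\le ABb_k$ and $W_k\le Ab_k$ at $k=N$. If these two bounds hold at some $k\ge N$, then

$$K(W_k+b_k)\le2KAb_k=\tfrac\mu2ABb_k,\qquad K(\sigma_k^2U_k+b_k)\le\tfrac{2KA}{B}b_k=\tfrac\mu2Ab_k.$$

Hence $U_{k+1}\le(1-\mu\alpha_k/2)ABb_k\le ABb_{k+1}$ and $W_{k+1}\le(1-\mu\gamma_k/2)Ab_k\le Ab_{k+1}$. Induction gives $U_k=O(b_k)$. ∎

For any $\alpha\in(3/4,1)$, the choice $\gamma=2\alpha/3$, $\tau=\alpha/6$ satisfies A3 and $\alpha>\gamma+\tau$. Then (17) gives $E\|\theta_k-\theta^*\|=O(k^{-\alpha/3})$. The exponent approaches $1/3$ as $\alpha\uparrow1$, whereas optimizing (16) leads to $2/7$.

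## 4 EXAMPLES

Both examples take $\Theta=[-1,1]$, $\varphi=1/2$, and $Y(\theta)=\theta^2+X$ with $X$ symmetric, so that $q(\theta)=\theta^2$ and $\theta^*=0$. Neither is needed for the proofs above.

**Example 1** *Condition A0(ii) cannot be omitted from Theorem 1.* Let $X$ have density $x^2\exp(-x^2/2)/\sqrt{2\pi}$. Take $\alpha_k=a/k$, $\gamma_k=k^{-3/5}$, $c_k=k^{-1/20}$, $\theta_1=1/2$, and $q_1=1/4$. Then A0(i) and A1–A3 hold, but $f(q(\theta);\theta)=0$.

Put $\psi_k:=\min\{e_k^2,1\}$. The form of the density gives constants $K$ and $\kappa\in(0,1]$, independent of $a$, with

$$|g_k|\le K(\psi_k+c_k^2),\qquad e_k\big(F(q_k;\theta_k)-\varphi\big)\ge\kappa\min\{e_k^4,|e_k|\}.$$

Let $a\le\kappa/2$. Since $|\theta_{k+1}^2-\theta_k^2|\le ak^{-19/20}$,

$$E[e_{k+1}^2|\mathscr F_k]\le e_k^2-2\kappa\gamma_k\min\{e_k^4,|e_k|\}+2ak^{-19/20}|e_k|+4\gamma_k^2.$$

The third term is at most $k^{-21/20}$ if $|e_k|\le k^{-1/10}$, and at most $\kappa\gamma_k\min\{e_k^4,|e_k|\}$ otherwise. Taking expectations and summing gives $\sum\gamma_kE[\psi_k^2]\le K$. Because $2\psi_k/k\le\gamma_k\psi_k^2+k^{-7/5}$, it follows that $E\sum\alpha_k|g_k|\le Ka$. Doob's $L^2$ maximal inequality also gives $E\sup_m|\sum_{k\le m}\alpha_k\xi_k|\le Ka$.

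Thus, with probability at least $1-Ka$, all partial sums of $\sum\alpha_kD_k$ lie in $(-1/4,1/4)$. On that event the projection never acts, and $\theta_k>1/4$ for all $k$. For small $a$, almost sure convergence to $\theta^*$ therefore fails.

**Example 2** *Condition B1 excludes common models.* Let $X$ be standard normal or Cauchy. Then A0, A1, and B2 hold, so Theorem 2 applies to any admissible polynomial gains. On the other hand, B1 implies $|e_k|\le1/\varepsilon$ w.p.1, since a density integrates to one. For each $k$, there is positive probability that $Y(\theta_j)>q_j$ for all $j<k$. In that case $q_k=q_1+\varphi\sum_{j<k}\gamma_j$, which violates the bound for large $k$. So B1 fails for every constant $\varepsilon$.

## 5 CONCLUSIONS

Under A0–A3, the convergence theorem for QO-TSP follows from the distance inequality (6), applied to all comparison points at once, and a last-exit argument for the quantile estimates. With an interior minimizer, the curvature condition B2, and polynomial gains, the same inequality gives the rate theorem without B1, and a sharper bound when $\alpha>\gamma+\tau$. We have not proved a matching lower bound. Step 1 uses the martingale structure of the noise to make $\sum\alpha_k\xi_k^T\theta_k$ converge. It therefore does not settle the question of Borowski and Miasojedow (2025) about general convex sets, in which only $\sum\alpha_k\xi_k$ is assumed to converge.
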